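# EXACT JACOBI STEPS FOR NON-ORTHOGONAL JOINT DIAGONALISATION VIA LORENTZIAN COST FUNCTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask which cost functions for non-orthogonal joint diagonalisation have Jacobi subproblems that can be solved exactly. For real symmetric matrices of size at least three, we classify the smooth, scale and permutation invariant criteria whose subproblems involve only the $2\times2$ pivot blocks and whose Hessian is positive definite at a unique joint diagonaliser. They correspond to concave homogeneous functions, and are available precisely when some linear combination of the matrices is positive definite. The square root of a Lorentzian quadratic form gives a criterion whose subproblems have no spurious local minima and are solved by one $3\times3$ eigenproblem. Conversely, for three or more matrices, only this family and one other quadric family avoid spurious subproblem minima among the classified criteria with rational gradient. In particular, the log-likelihood function does not. The resulting block Jacobi method accumulates only at pairwise optimal non-singular matrices, and converges locally quadratically to a unique exact diagonaliser.

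***Index Terms***— Non-orthogonal joint diagonalisation (NoJD), block Jacobi-type method, diagonality criterion, Lorentz cone, closed-form update.

## 1. INTRODUCTION

Many methods of independent component analysis estimate a demixing matrix by making several symmetric matrices as diagonal as possible. If the diagonaliser is required to be orthogonal, the Jacobi method is particularly attractive. Each step reads only the $2\times2$ pivot blocks, and the globally optimal rotation is known in closed form [5].

For non-orthogonal joint diagonalisation (NoJD), these advantages are divided among different approaches. The off-norm is not invariant under column scaling. The closed-form steps of DNJD [13] and J-Di [12] minimise the pivot entries alone, rather than the restriction of the full off-norm. The log-likelihood function is scale invariant and its subproblem needs only the pivot blocks, but it requires every matrix to be positive definite, and Pham's algorithm [10] minimises an upper bound of the subproblem. Other invariant criteria appear in [2, 4]. Further algorithms use quasi-Newton steps [1], Newton steps within a sweep [6], or gradient-based pivoting [7].

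Shen and Hüper [11] showed that block Jacobi-type methods converge locally quadratically when the cost function has a block diagonal, positive definite Hessian. They noted that the criterion of [2] lacks this structure, and that a closed-form solution of the log-likelihood subproblem seems out of reach. Their comparison suggests changing the criterion instead of approximating its subproblem. *Which criteria share the invariance and the pivot structure of the log-likelihood, and which of them admit exact steps as simple as those of the orthogonal method?*

Theorem 1 answers the first question under three axioms. Among the criteria it produces is

$$
X\mapsto \frac12\sum_{j=1}^m\log\Big[(x_j^\top C_1x_j)^2-\tau\sum_{i=2}^n(x_j^\top C_ix_j)^2\Big]-2\log|\det X|, \tag{1}
$$

where only $C_1$ has to be positive definite and $\tau>0$ is small enough. Theorem 2 minimises (1) over any two columns, within their span, globally and in closed form. Theorem 3 shows that, for rational gradients and $n\ge3$, such unimodal subproblems occur only for two families of quadrics.

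Several ingredients have precedents. Superadditive functionals were used to build contrast functions by Pham [9]; here we prove that the axioms force this form. An eigenproblem with an indefinite $3\times3$ metric occurs in J-Di [12]; with our Lorentzian weighting of the data, it gives the exact step for one global cost function. The local convergence argument follows [11]. To our knowledge, the criterion (1) and the two classifications are new.

Section 2 states the axioms. Section 3 determines the criteria, studies their subproblems and derives the algorithm. Section 4 works through an example.

## 2. MATHEMATICAL PRELIMINARIES

Throughout, $m\ge3$ and $n\ge2$. For a tuple $C=(C_1,\dots,C_n)$ of real symmetric $m\times m$ matrices, write

$$
c(x)=(x^\top C_ix)_{i=1}^n\in\mathbb R^n,\qquad c_{jk}=\big((C_i)_{jk}\big)_{i=1}^n\in\mathbb R^n,
$$

and $X^\top CX=(X^\top C_iX)_{i=1}^n$. In the *Exact NoJD* problem,

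$$
C_i=A\operatorname{diag}(\lambda_{i1},\dots,\lambda_{im})A^\top \tag{2}
$$

with $A$ non-singular. The joint diagonaliser is called *unique* if the profiles $\overline\lambda_j=(\lambda_{ij})_{i=1}^n$ are pairwise linearly independent. It is then determined up to scaling and permutation of its columns [3]. The oblique manifold $\mathcal{OB}(m)$ consists of the non-singular matrices with unit columns, and $\mathfrak{off}(m)$ is the space of matrices with zero diagonal.

Let $K\subseteq\mathbb R^n$ be a non-empty open convex cone, and put

$$
\mathcal S_m(K)=\{C\mid c(x)\in K\text{ for all }x\ne0\}.
$$

This set is open, convex and invariant under congruence. The positive orthant gives the tuples of positive definite matrices, and $K=\mathbb R^n$ gives all tuples. We use the same notation for $2\times2$ tuples $B$.

**Definition 1** *A smooth function $F\colon\mathcal S_m(K)\to\mathbb R$ is a* Jacobi criterion *if it has the following properties.*

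* *(A1) $F(G^\top CG)=F(C)$ whenever $G$ is the product of an invertible diagonal matrix and a permutation matrix.*
* *(A2) For invertible $G=\operatorname{diag}(G_0,I_{m-2})$, the difference $F(G^\top CG)-F(C)$ depends only on $G_0$ and the leading $2\times2$ blocks of $C$.*
* *(A3) If $C$ is diagonal with pairwise independent profiles, then $Z\mapsto F((I+Z)^\top C(I+Z))$, $Z\in\mathfrak{off}(m)$, has a critical point with positive definite Hessian at $0$.*

The associated cost function is $f(X)=F(X^\top CX)$. Axiom (A1) is the invariance required in [4]. Axioms (A2) and (A3) are the properties of the log-likelihood used in [11]. The off-norm violates (A1), and also (A2), because a non-orthogonal pair transformation changes the norm of the remaining entries of two rows.

A *gauge* is a smooth function $h\colon K\to(0,\infty)$, positively homogeneous of degree one, such that

$$
h(a+a')>h(a)+h(a')\quad\text{for linearly independent }a,a'\in K. \tag{3}
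$$

A gauge is concave and not linear. It defines the scale invariant function

$$
f_h(X)=\sum_{j=1}^m\log h(c(x_j))-2\log|\det X|,\qquad X=[x_1,\dots,x_m]. \tag{4}
$$

The geometric mean on the positive orthant gives the log-likelihood, up to a factor and an additive constant.

A quadratic form $Q$ on $\mathbb R^n$ is *Lorentzian* if its matrix, also denoted by $Q$, has one positive and $n-1$ negative eigenvalues. If $Q>0$ on $K$, then $\sqrt Q$ is a gauge by the reverse triangle inequality. Two examples are

$$
Q(c)=c_1^2-\tau\sum_{i\ge2}c_i^2,\qquad Q(c)=\Big(\sum_ic_i\Big)^2-\sum_ic_i^2. \tag{5}
$$

The first, on $K=\{c_1>0,\ Q>0\}$, gives (1). It applies whenever $C_1$ is positive definite and $\tau\sum_{i\ge2}\|C_1^{-1/2}C_iC_1^{-1/2}\|_2^2<1$. The second applies to every positive definite tuple, and reproduces the log-likelihood for $n=2$.

We need one result from affine differential geometry. Let $\Sigma\subset\mathbb R^n$ be a hypersurface transversal to its position vector $a$. For tangent vector fields $U,V$, the decomposition $\mathrm D_UV=\nabla_UV+\gamma(U,V)a$ defines the induced connection $\nabla$, the second fundamental form $\gamma$, and the symmetric cubic form $\nabla\gamma$. The following is the Maschke–Pick–Berwald theorem in the form due to Nomizu and Pinkall [8].

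**Lemma 1** *Let $\Sigma$ be connected, $n\ge3$, and $\gamma$ non-degenerate. If at every point the cubic polynomial $v\mapsto(\nabla\gamma)(v,v,v)$ is divisible by $v\mapsto\gamma(v,v)$, then $\Sigma$ lies in a quadric.*

## 3. DERIVATION OF EXACT BLOCK JACOBI STEPS

### 3.1. Analysis of Cost Functions

#### *3.1.1. All Jacobi Criteria*

We show that every Jacobi criterion $F$ has the form (4). Let $\mathcal L_{jk}$ denote differentiation along the congruences induced by $x_k\mapsto x_k+tx_j$. By (A1) and (A2), there is one function $\psi$ on $\mathcal S_2(K)$ with

$$
\mathcal L_{jk}F(C)=\psi(c_{jj},c_{jk},c_{kk}),\qquad j\ne k.
$$

It is smooth, since a $2\times2$ tuple can be extended by fixed diagonal entries in $K$. Changing the sign of $x_j$ and rescaling $x_k$ give

$$
\psi(a',-u,a)=-\psi(a',u,a),\qquad \psi(a',su,s^2a)=s^{-1}\psi(a',u,a). \tag{6}
$$

The shears defining $\mathcal L_{13}$ and $\mathcal L_{23}$ commute. Writing $\psi_2,\psi_3$ for the gradients in the second and third arguments, we obtain

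$$
\begin{aligned}
&\psi_2(c_{11},c_{13},c_{33})\cdot c_{12}+2\psi_3(c_{11},c_{13},c_{33})\cdot c_{23}\\
&\qquad=\psi_2(c_{22},c_{23},c_{33})\cdot c_{12}+2\psi_3(c_{22},c_{23},c_{33})\cdot c_{13}.
\end{aligned} \tag{7}
$$

Fix $a_0\in K$. Any $(c_{11},c_{13},c_{33})\in\mathcal S_2(K)$ extends to an element of $\mathcal S_m(K)$ with $c_{22}=a_0$ and $c_{12}=c_{23}=0$. Differentiating (7) there with respect to $c_{12}$ yields

$$
\psi_2(c_{11},c_{13},c_{33})=\psi_2(a_0,0,c_{33})=:2w(c_{33}).
$$

The admissible middle arguments form a convex set containing $0$, where $\psi$ vanishes by (6). Hence $\psi(a',u,a)=2w(a)\cdot u$.

Substituting this into (7) shows that $\mathrm Dw$ is symmetric, so $w=\operatorname{grad}\phi$ for a function $\phi$ on $K$. By (6), $w(ta)=w(a)/t$. The gradient of $w(a)\cdot a$ is therefore $\mathrm Dw(a)a+w(a)=0$. Thus $w(a)\cdot a$ is a constant $\kappa$, and $\phi(ta)=\phi(a)+\kappa\log t$. It follows that

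$$
f(X)-\sum_j\phi(c(x_j))+2\kappa\log|\det X|
$$

is unchanged by shears and column scalings. These generate the general linear group, so the expression is independent of $X$.

For diagonal $C$ and $Z\in\mathfrak{off}(m)$, expansion now gives

$$
f(I+Z)=f(I)+\sum_{j<k}
\begin{bmatrix}z_{jk}\\z_{kj}\end{bmatrix}^{\!\top}
\begin{bmatrix}w(\overline\lambda_k)\cdot\overline\lambda_j&\kappa\\ \kappa&w(\overline\lambda_j)\cdot\overline\lambda_k\end{bmatrix}
\begin{bmatrix}z_{jk}\\z_{kj}\end{bmatrix}+O(\|Z\|^3). \tag{8}
$$

The Hessian is thus automatically block diagonal, and (A3) is equivalent to

$$
w(a)\cdot a'>0,\qquad (w(a)\cdot a')(w(a')\cdot a)>\kappa^2 \tag{9}
$$

for all independent $a,a'\in K$. The first inequality excludes $K=\mathbb R^n$, since it cannot hold for both $a'$ and $-a'$. It also shows that $w(a)$ is a non-zero functional which is non-negative on the open set $K$. Hence $\kappa=w(a)\cdot a>0$.

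Put $h=e^{\phi/\kappa}$, which is homogeneous of degree one. Take $h(a)=1$, $\mathrm Dh(a)v=0$, $v\neq0$ and $a'=a+tv$. The second inequality in (9) becomes

$$
1-t^2\,\mathrm D^2h(a)[v,v]+O(t^3)>1.
$$

Together with $\mathrm D^2h(a)a=0$, this proves that $h$ is concave. Equality in (3) would make $h$ affine on $[a,a']$ and give equality in the second part of (9). So $h$ is a gauge.

Conversely, a gauge satisfies $\mathrm Dh(a)a'\ge h(a+a')-h(a)>h(a')$, which implies (9). As $K\ne\mathbb R^n$, some linear form $\ell(c)=\sum_i\ell_ic_i$ is positive on $K$. Then $\sum_i\ell_iC_i$ is positive definite on all of $\mathcal S_m(K)$, and

$$
F(C)=\sum_j\log h(c_{jj})-\log\det\Big(\sum_i\ell_iC_i\Big)
$$

is a Jacobi criterion. Finally, any tuple with a positive definite combination is covered by the first form in (5), after a linear change of coordinates in $\mathbb R^n$. We have proved

**Theorem 1** *A smooth function $F$ on $\mathcal S_m(K)$ is a Jacobi criterion if and only if $K\ne\mathbb R^n$ and there are $\kappa>0$ and a gauge $h$ such that*

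$$
F(X^\top CX)-F(C)=\kappa\,\big(f_h(X)-f_h(I)\big)
$$

*for all $C\in\mathcal S_m(K)$ and all non-singular $X$. Every gauge occurs. A tuple belongs to the domain of some Jacobi criterion if and only if it has a positive definite linear combination.*

If $K$ is the positive orthant and $F(C)=\sum_iF_i(C_i)$, then $w_i(a)$ depends only on $a_i$, so $w_i(a)=\kappa_i/a_i$. Condition (9) forces every $\kappa_i>0$. The weighted log-likelihoods are therefore the only cost functions in Theorem 1 that are sums over the individual matrices.

All the functions $f_h$ retain two further properties of the log-likelihood. First, $\log h(c(x))$ is bounded on the unit sphere, so an upper bound on $f_h$ keeps $|\det X|$ away from zero on $\mathcal{OB}(m)$. Second, assume (2) and put $Y=A^\top X$. By (3) and Hadamard's inequality,

$$
\prod_jh(c(x_j))\ge\prod_j\sum_ky_{kj}^2\,h(\overline\lambda_k)\ge(\det Y)^2\prod_kh(\overline\lambda_k).
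$$

For pairwise independent profiles, equality holds throughout exactly when each column of $Y$ has one non-zero entry. This gives

**Lemma 2** *For every gauge $h$ and $C\in\mathcal S_m(K)$, the sublevel sets of $f_h$ in $\mathcal{OB}(m)$ are compact. For an Exact NoJD problem with a unique diagonaliser, the global minimisers are exactly the joint diagonalisers.*

#### *3.1.2. The Lorentzian Subproblem*

Let $B\in\mathcal S_2(K)$ be the tuple of $(j,k)$ pivot blocks of $X^\top CX$, and put $g(x)=h(b(x))$ for $x\in\mathbb R^2\setminus\{0\}$. Replacing $[x_j,x_k]$ by $[x_j,x_k][x,y]$ changes $f_h$ by $\Phi_B(x,y)-\Phi_B(e_1,e_2)$, where

$$
\Phi_B(x,y)=\log g(x)+\log g(y)-2\log|\det[x,y]|. \tag{10}
$$

This is a function of an unordered pair of distinct lines in $\mathbb R^2$. It tends to infinity as the lines merge, so it attains its minimum. Its critical pairs are given by

$$
\mathrm Dg(x)y=0,\qquad \mathrm Dg(y)x=0. \tag{11}
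$$

A local minimiser that is not global is called *spurious*.

Suppose that the gauge is $h=\sqrt Q$ or $h=Q/\ell$, with $\ell$ linear and positive on $K$. Take any local minimiser, and change basis so that it is $(e_1,e_2)$ with $g(e_1)=g(e_2)=1$. By (11), the function $g(x)-\|x\|^2$ vanishes, together with its gradient, on both axes. Multiply it by the positive function $g(x)+\|x\|^2$ in the first case, and by $\ell(b(x))$ in the second. The product is a binary quartic with double zeros on both axes. In the coordinates $x=(\xi_1,\xi_2)$ it therefore equals

$$
\sigma\,\xi_1^2\xi_2^2 \tag{12}
$$

for a constant $\sigma$.

If $\sigma<0$, a small rotation of $(e_1,e_2)$ lowers both values of $g$ and preserves the determinant, contradicting local minimality. Hence $\sigma\ge0$, so $g(x)\ge\|x\|^2$, and Hadamard's inequality gives $\Phi_B\ge0=\Phi_B(e_1,e_2)$. The local minimiser is thus global. It is unique if $\sigma>0$. If $\sigma=0$, the minimisers are all the orthogonal pairs.

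To compute the minimiser for $h=\sqrt Q$, write $y=(\eta_1,\eta_2)$ and define

$$
u(x,y)=\begin{bmatrix}\xi_1\eta_1\\ \xi_1\eta_2+\xi_2\eta_1\\ \xi_2\eta_2\end{bmatrix},\quad
J=\begin{bmatrix}0&0&-2\\0&1&0\\-2&0&0\end{bmatrix},\quad
M=L^\top QL, \tag{13}
$$

where $L=[b_{11},b_{12},b_{22}]\in\mathbb R^{n\times3}$. Then $b(x)=Lu(x,x)$ and $u(x,y)^\top Ju(x,y)=\det[x,y]^2$.

A change of basis $G$ induces a matrix $U$ with $u(Gx,Gy)=Uu(x,y)$ and $U^\top JU=(\det G)^2J$. It replaces $J^{-1}M$ by $(\det G)^2U^{-1}J^{-1}MU$, and adds $2\log|\det G|$ to $\min\Phi_B$. We may therefore examine the eigenproblem in the normalised basis used for (12). There

$$
M=\begin{bmatrix}1&0&t\\0&r&0\\t&0&1\end{bmatrix},\qquad \sigma=2t+4r-2,
$$

for some $r,t$. The eigenvectors of $J^{-1}M$ are $(0,1,0)^\top$, $(1,0,-1)^\top$ and $(1,0,1)^\top$, with eigenvalues

$$
\mu_1=r,\qquad \mu_2=\tfrac12(1-t),\qquad \mu_3=-\tfrac12(1+t).
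$$

Thus $\mu_1-\mu_2=\sigma/4\ge0$ and $\mu_2-\mu_3=1=\exp(\min\Phi_B)$. The first eigenvector is $u(e_1,e_2)$. If $\sigma=0$, every non-zero vector of the leading eigenspace is $u(x,y)$ for an orthogonal pair. Transforming back, we conclude

**Theorem 2** *If the gauge is $\sqrt Q$ or $Q/\ell$, then $\Phi_B$ has no spurious local minimiser for any $B\in\mathcal S_2(K)$. For $h=\sqrt Q$, the matrix $J^{-1}M$ has real eigenvalues $\mu_1\ge\mu_2>\mu_3$, and*

$$
\min\Phi_B=\log(\mu_2-\mu_3).
$$

*Every real eigenvector $v$ for $\mu_1$ admits a real factorisation*

$$
v_1s^2+v_2st+v_3t^2=(\xi_1s+\xi_2t)(\eta_1s+\eta_2t), \tag{14}
$$

*and the resulting pair $(x,y)$ is a global minimiser. It is the only one if $\mu_1>\mu_2$.*

The gauge $Q/\ell$ also has a closed-form step. Choose a basis with $\ell(b(x))=\|x\|^2$, and write $x=(\cos\frac\theta2,\sin\frac\theta2)$. After a rotation,

$$
g=g_0+g_1\cos\theta+g_2\sin\theta+\rho\cos^2\theta,\qquad\rho\ge0.
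$$

If $\rho=0$, then $g$ is a quadratic form and any $g$-orthogonal pair is optimal. Otherwise, (12) expresses $g$ as a first-degree trigonometric polynomial plus the square of another one, which vanishes at the minimising pair. Comparing second harmonics shows that the latter has no sine term, so the pair is $\pm\theta$. With $s=\cos\theta$ we have $e^{\Phi_B}=(g_0+g_1s+\rho s^2)^2/(1-s^2)-g_2^2$. The optimal $s$ is therefore a root of the cubic $\rho s^3-(2\rho+g_0)s-g_1$.

#### *3.1.3. Necessity of Quadrics*

Call a gauge *rational* if the components of $w=\operatorname{grad}\log h$ are quotients of polynomials whose denominators do not vanish on $K$. Such a gauge is real analytic. The class contains the weighted log-likelihoods, every gauge of which some positive integer power is a polynomial, and the two families in Theorem 2.

Let $n\ge3$ and let $h$ be rational. Assume that no subproblem of an Exact NoJD problem in $\mathcal S_m(K)$ with a unique diagonaliser has a spurious local minimiser. We deduce the form of $h$ in five steps.

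*Step 1: Pivot blocks of exact problems.* Fix unit vectors $d_1,d_2,d_3\in\mathbb R^2$ at mutual angles $2\pi/3$. The matrices $d_kd_k^\top$ form a basis of the symmetric $2\times2$ matrices. Call $B$ *regular* if

$$
b(x)=\sum_{k=1}^3(d_k^\top x)^2\,\overline\lambda_k
$$

with linearly independent $\overline\lambda_1,\overline\lambda_2,\overline\lambda_3\in K$. Regular tuples form an open set. Each is the leading block of an exact problem with a unique diagonaliser: complete $[d_1,d_2,d_3,0,\dots,0]$ to a non-singular $A$, and choose further pairwise independent profiles in $K$. So regular tuples have no spurious minimisers.

*Step 2: For regular $B$, either the minimiser is unique or $g$ is a quadratic form.* Suppose first that there are finitely many minimisers, including two distinct pairs $P_1,P_2$. The derivative of $\Phi_{B+tE}(x,y)$ at $t=0$ is $\langle T(x,y),E\rangle$, where

$$
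T(x,y)=w(b(x))\otimes xx^\top+w(b(y))\otimes yy^\top.
$$

Regularity makes $b(x),b(y)$ independent. So are $w(b(x)),w(b(y))$, since proportionality would give equality in (9), where now $\kappa=1$. Viewed as a linear map from $\mathbb R^n$ to symmetric matrices, $T(x,y)$ thus has image $\operatorname{span}\{xx^\top,yy^\top\}$. The rank-one elements of this space determine the pair. Hence some $E$ satisfies $\langle T(P_1),E\rangle\ne\langle T(P_2),E\rangle$.

Choose disjoint compact neighbourhoods of $P_1$ and $P_2$ containing no other minimiser. For small $t$, the minima of $\Phi_{B+tE}$ on them are attained at interior points tending to $P_1$ and $P_2$, and have values

$$
\min\Phi_B+t\langle T(P_\nu),E\rangle+o(t),\qquad\nu=1,2.
$$

These differ for small $t\ne0$. So $B+tE$ has a spurious minimiser, contrary to Step 1.

Suppose next that there are infinitely many minimisers. The map $R(x)=\ker\mathrm D\log g(x)$ is a rational map of the projective line. It has no real fixed point, because $\mathrm Dg(x)x=2g(x)>0$. By (11), $R\circ R$ fixes infinitely many points, so it is the identity and $R$ has degree one. A real projective involution without real fixed points is, in a suitable basis, rotation by $\pi/2$. In that basis $g$ is constant on circles, and hence is a quadratic form.

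*Step 3: Non-uniqueness occurs.* On an affine hyperplane section of $K$ that meets every ray, $h$ is strictly concave, so its gradient is injective. By invariance of domain and Sard's theorem, its Hessian is non-singular somewhere. Consequently $\{h=1\}$ has a non-empty connected open subset $\Sigma$ on which $\mathrm D^2h(a)$ is negative definite on $T_a\Sigma=\ker\mathrm Dh(a)$.

Fix $a\in\Sigma$. Since $n\ge3$, there are $p,q\in T_a\Sigma$ with

$$
\mathrm D^2h(a)[p,p]=\mathrm D^2h(a)[q,q]=-2,\qquad \mathrm D^2h(a)[p,q]=0. \tag{15}
$$

Take any such $p,q$ and put $\iota(z)=(\operatorname{Re}z)p+(\operatorname{Im}z)q$. For $\varepsilon>0$ and $\zeta\in\mathbb C$ with $|\zeta|\le\sqrt\varepsilon$, define $B(\varepsilon,\zeta)$ by

$$
b\big(\cos\tfrac\theta2,\sin\tfrac\theta2\big)=a+\varepsilon\,\iota(z),\qquad z=e^{\mathrm i\theta}+\zeta e^{-\mathrm i\theta}.
$$

For small $\varepsilon$ this tuple is regular, because its three profiles equal $\frac23a+O(\varepsilon)$ and span the same space as $a,p,q$. Uniformly in $\theta$ and $\zeta$,

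$$
g=1-\varepsilon^2\big(1+|\zeta|^2+2\operatorname{Re}(\bar\zeta e^{2\mathrm i\theta})\big)+\tfrac{\varepsilon^3}{6}\,\mathrm D^3h(a)[\iota(z),\iota(z),\iota(z)]+O(\varepsilon^4). \tag{16}
$$

Let $\zeta=\sqrt\varepsilon\,\omega$ with $|\omega|=1$. Up to an additive constant and an error $O(\varepsilon^3)$, the value of $\Phi_B$ at the pair $\{\theta,\theta'\}$ is

$$
2\varepsilon^{5/2}\big(2-\operatorname{Re}(\bar\omega e^{2\mathrm i\theta})-\operatorname{Re}(\bar\omega e^{2\mathrm i\theta'})\big)-2\log\big|\sin\tfrac{\theta-\theta'}2\big|.
$$

Both terms are non-negative, and both vanish when $e^{2\mathrm i\theta}=\omega$ and $\theta'=\theta+\pi$. At a minimiser, both are therefore $O(\varepsilon^3)$. Hence $-e^{\mathrm i(\theta+\theta')}=\omega+o(1)$ as $\varepsilon\to0$, uniformly in $\omega$.

If the minimiser were unique for every $|\zeta|\le\sqrt\varepsilon$, it would depend continuously on $\zeta$. Then $\zeta\mapsto-e^{\mathrm i(\theta+\theta')}$ would be a continuous map from a disc to the unit circle with winding number one on the boundary, which is impossible. By Step 2, for every small $\varepsilon$ there is thus a $\zeta$, $|\zeta|\le\sqrt\varepsilon$, for which $g$ is a quadratic form.

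*Step 4: The hypersurface $\Sigma$ lies in a quadric.* A quadratic form has no third harmonic in $\theta$. Extracting the coefficient of $e^{3\mathrm i\theta}$ from (16), dividing by $\varepsilon^3$ and letting $\varepsilon\to0$, we get

$$
\mathrm D^3h(a)[p-\mathrm iq,\,p-\mathrm iq,\,p-\mathrm iq]=0.
$$

Every complex null vector of $\mathrm D^2h(a)$ on $T_a\Sigma\otimes\mathbb C$ is a multiple of some $p-\mathrm iq$ satisfying (15). This quadratic form has rank at least two, so it is square-free. It therefore divides the cubic $\mathrm D^3h(a)$ on $T_a\Sigma$.

On $\Sigma$ we have $\mathrm Dh(a)a=1$ and $\mathrm D^2h(a)a=0$. Differentiating $\mathrm Dh(V)=0$ along $\Sigma$ gives $\gamma=-\mathrm D^2h$, and differentiating again gives $\nabla\gamma=-\mathrm D^3h$ on tangent vectors. Lemma 1 shows that $\Sigma$ lies in a quadric.

*Step 5: Identification of $h$.* Evaluating the equation of the quadric at $c/h(c)$ gives a non-trivial relation

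$$
\alpha h^2=\ell h+Q,\qquad\alpha\in\{0,1\},
$$

with $\ell$ linear and $Q$ quadratic. By analyticity it holds on all of $K$.

If $\alpha=0$, then $\ell\ne0$. Were $\ell$ to vanish somewhere in $K$, the form $Q$ would vanish on an open part of $\ker\ell$, so $\ell$ would divide $Q$ and $h$ would be linear. After adjusting signs, $h=Q/\ell$ with $\ell>0$ on $K$. Strict concavity on $\{\ell=1\}$ makes $Q$ negative definite on $\ker\ell$. Hence $Q$ is Lorentzian.

If $\alpha=1$, differentiating the relation and eliminating $h^2$ gives

$$
h\,(\ell w-\operatorname{grad}\ell)=\operatorname{grad}Q-2Qw.
$$

Suppose $\ell\ne0$. The bracket is not identically zero, since otherwise $\ell/h$ would be constant. So $h$ is a rational function. As $(2h-\ell)^2=\ell^2+4Q$ is a polynomial, $2h-\ell$ is a polynomial, and $h$ is linear, a contradiction. Thus $h=\sqrt Q$. For $a\in\Sigma$ we have $Q(a)=1$ and $Q=\mathrm D^2h(a)$ on $T_a\Sigma$, so $Q$ is again Lorentzian.

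Combining these steps with Theorem 2, we obtain

**Theorem 3** *Let $m,n\ge3$ and let $h$ be a rational gauge on $K$. The following are equivalent.*

1. *No subproblem of an Exact NoJD problem in $\mathcal S_m(K)$ with a unique diagonaliser has a spurious local minimiser.*
2. *No $B\in\mathcal S_2(K)$ gives a spurious local minimiser.*
3. *Either $h=\sqrt Q$ or $h=Q/\ell$, with $Q$ Lorentzian and $\ell$ linear and positive on $K$.*

In both families of item 3, $\operatorname{grad}\log h$ has a pole along the irreducible quadric $Q=0$. For a weighted log-likelihood, it has poles only along coordinate hyperplanes. Hence

**Corollary 1** *For all $m,n\ge3$ and all positive weights, the weighted log-likelihood has a subproblem with a spurious local minimiser, even for positive definite Exact NoJD data with a unique diagonaliser.*

We leave open the classification in Theorem 3 for gauges that are not rational. Theorems 2 and 3 concern pair subproblems, and do not exclude spurious minima of $f_h$ on all of $\mathcal{OB}(m)$.

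### 3.2. The Lorentzian Block Jacobi Algorithm

Let $h=\sqrt Q$. By Theorem 2, the exact step on the pair $(j,k)$ decreases $f_h$ by

$$
\Delta_{jk}(X)=\tfrac12\log(M_{11}M_{33})-\log(\mu_2-\mu_3). \tag{17}
$$

For the forms in (5), computing $M$ takes $O(n)$ operations. Updating $X^\top CX$ takes $O(nm)$ operations, as in Pham's algorithm. We use (17) as a threshold within a cyclic sweep.

**Algorithm 1** *Lorentzian Block Jacobi Method*

> Step 1: Choose $X_0\in\mathcal{OB}(m)$ and set $s=0$.
>
> Step 2: Set $X=X_s$ and $\delta_s=\max_{j<k}\Delta_{jk}(X_s)$. For $1\le j<k\le m$, if $\Delta_{jk}(X)\ge\delta_s^2/(1+\delta_s)$, compute $(x,y)$ from (13) and (14), and replace $[x_j,x_k]$ by $[x_j,x_k][x,y]$. Normalise the new columns, with order and signs closest to the old ones.
>
> Step 3: Set $X_{s+1}=X$, increase $s$ by one, and return to Step 2.

In practice one stops when $\delta_s$ is small.

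Each sweep executes at least one step. Indeed, if no earlier pair is updated, the pair attaining $\delta_s$ passes the test. Hence

$$
f_h(X_s)-f_h(X_{s+1})\ge\frac{\delta_s^2}{1+\delta_s}.
$$

By Lemma 2, the iterates stay in a compact set and $\delta_s\to0$. The functions (17) are continuous, so they all vanish at every accumulation point. Such a point is critical, since the pair directions span the tangent space.

Now let $X^*\in\mathcal{OB}(m)$ be a unique exact diagonaliser. Use the coordinates $X^*(I+Z)$, $Z\in\mathfrak{off}(m)$, followed by column normalisation. By (8) and (9), the pair $(e_1,e_2)$ is a non-degenerate minimiser of every subproblem at $X^*$, so $\mu_1>\mu_2$. The exact steps are consequently smooth maps near $X^*$ which fix $X^*$.

The step on $(j,k)$ has length $O(\|Z\|)$, and changes the entries other than $z_{jk},z_{kj}$ by $O(\|Z\|^2)$. Stationarity of the new pair, together with (8), makes the new $z_{jk},z_{kj}$ of order $O(\|Z\|^2)$. A sweep without omissions therefore maps $Z$ to $O(\|Z\|^2)$.

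It remains to account for omitted steps. We have $\delta_s\le f_h(X_s)-f_h(X^*)=O(\|Z\|^2)$. Near $X^*$, positive definiteness of the blocks in (8) bounds the squared length of an exact step by a constant times $\Delta_{jk}$. An omitted step has $\Delta_{jk}<\delta_s^2$, and hence length $O(\|Z\|^2)$. Omitting it does not affect the estimate. In summary,

**Theorem 4** *Let $Q$ be Lorentzian and positive on $K$, and let $C\in\mathcal S_m(K)$.*

1. *From every initial point, Algorithm 1 produces non-increasing values of $f_h$, and its iterates stay in a compact subset of $\mathcal{OB}(m)$. Every accumulation point is a critical point that solves all its pair subproblems globally.*
2. *For an Exact NoJD problem with a unique diagonaliser, the iterates converge to it locally quadratically.*

## 4. A NUMERICAL EXAMPLE

The following example can be checked by hand. Let $m=n=4$, and let $A$ have rows $(1,0,1,1)$, $(0,1,1,-1)$, $(0,0,1,0)$ and $(0,0,0,1)$. In (2), take the diagonals

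$$
\tfrac14(26,2,1,1),\quad\tfrac14(2,26,1,1),\quad\tfrac14(2,2,17,1),\quad\tfrac14(2,2,1,17).
$$

This is a positive definite exact problem with a unique diagonaliser. At $X=I$, the $(1,2)$ pivot blocks are

$$
\begin{bmatrix}7&0\\0&1\end{bmatrix},\quad
\begin{bmatrix}1&0\\0&7\end{bmatrix},\quad
\begin{bmatrix}5&4\\4&5\end{bmatrix},\quad
\begin{bmatrix}5&-4\\-4&5\end{bmatrix}.
$$

For the log-likelihood gauge $h=(c_1c_2c_3c_4)^{1/4}$,

$$
4\Phi_B(e_1+se_2,\,e_2+te_1)=2\log175+\tfrac{1152}{175}(s^2+t^2)+8st+O(|s|^3+|t|^3).
$$

Since $1152/175>4$, the current pair is a strict local minimiser, and neither Pham's step nor a Newton step moves it. It is spurious, because the pair $e_1\pm e_2$ gives $4\Phi_B=2\log144$.

For the second Lorentzian form in (5),

$$
M=\begin{bmatrix}224&0&260\\0&-32&0\\260&0&224\end{bmatrix},\qquad(\mu_1,\mu_2,\mu_3)=(-18,-32,-242).
$$

The leading eigenvector is $(1,0,-1)^\top$, and (14) reads $s^2-t^2=(s+t)(s-t)$. The exact step thus moves directly to $e_1\pm e_2$, and lowers the Lorentzian cost by $\log(224/210)$.

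The example illustrates the subproblem only. We make no claim about running time or statistical efficiency relative to the log-likelihood.
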